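# Convergence and Sharp Complexity of the Barzilai–Borwein Diagonal Quasi-Newton Method for Nonconvex Multiobjective Optimization without Bounded Hessian Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Fan, Tang and Yang proved global convergence of their Barzilai–Borwein diagonal quasi-Newton (BB-DQN) method, and its $R$-linear convergence for strongly convex objectives. Both theorems assume that the Hessian approximations and their inverses are bounded, which the method does not enforce. We analyze the unmodified method without this assumption. For continuously differentiable objectives with a bounded level set, every infinite run has a Pareto critical accumulation point. For Lipschitz gradients, the exact worst-case complexity of finding an $\varepsilon$-critical point is $\Theta(\varepsilon^{-p})$, where $p=2(1+c_2)\min\{1,3/(2+c_2)\}$ and $c_2$ is the exponent in the safeguard. For real-analytic objectives, all accumulation points are Pareto critical if $c_2\le2$ or the step sizes are bounded. A counterexample shows that Lipschitz gradients alone do not give this conclusion. Finally, a second-order condition that requires no convexity forces the matrices to be bounded and yields $R$-linear convergence with an improved factor.

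**Keywords:** nonconvex multiobjective optimization; quasi-Newton method; Barzilai–Borwein method; global convergence; worst-case complexity; $R$-linear convergence

## 1. Introduction

This paper is concerned with the simultaneous minimization of continuously differentiable, possibly nonconvex functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$:
$$
\min_{x\in\mathbb R^n} f(x)=(f_1(x),\dots,f_m(x))^\top. \tag{MOP}
$$

Fliege and Svaiter [9] introduced the steepest descent method for (MOP). Fliege et al. [10] showed that it reduces the norm of the steepest descent direction $d_{SD}$ below $\varepsilon$ in $O(\varepsilon^{-2})$ iterations. To exploit curvature, Fliege et al. [8] developed a Newton method, and Ansary and Panda [1] replaced the $m$ Hessians by one positive definite matrix. For nonconvex problems, Prudente and Souza [19] designed a BFGS-type method with $m$ dense matrices. They proved $\liminf_k\|d_{SD}(x_k)\|=0$ for Lipschitz gradients and a bounded level set. Their local analysis assumes convergence to a point at which every Hessian is positive definite.

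More recently, Liu, Fan, Tang and Yang [13] proposed the BB-DQN method, which stores a single diagonal matrix $B_k$. It uses the diagonal version, due to Park et al. [17], of the Barzilai–Borwein rule [2]. The entries of $B_{k+1}$ are confined to
$$
[\omega_k,\omega_k^{-1}],\qquad \omega_k=\min\{c_0,c_1\|d_k\|^{c_2}\},
$$
where $d_k$ is the search direction. By [13, Theorem 4.3], every accumulation point is Pareto critical if the level set is bounded, the gradients are Lipschitz, and there are $a,b>0$ with
$$
aI_n\preceq B_k\preceq bI_n\qquad\text{for all }k. \tag{1}
$$
Under (1) and strong convexity, [13, Theorem 4.4] gives an $R$-linear rate.

For nonconvex problems, hypothesis (1) leaves two gaps.

(i) The safeguard provides $a$ and $b$ only while $\|d_k\|\ge\varepsilon$. These bounds degenerate as $\varepsilon\downarrow0$, so they do not cover an infinite run.

(ii) When the stopping test $\|d_k\|<\varepsilon$ is first met, these bounds give only $\|d_{SD}(x_k)\|=O(\varepsilon^{1-c_2})$. This carries no information for $c_2\ge1$, and the experiments in [13] use $c_2=3$.

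Vanishing safeguards are better understood for a single objective. Building on the cautious updates of Li and Fukushima [12], Mannel [15] and Mannel and Aggrawal [16] proved stationarity of all accumulation points without (1). Their safeguard is computed from the gradient at the current point, so the matrices are automatically bounded away from stationary points. In BB-DQN it is computed from the previous direction, which can be short merely because the previous matrix was large. Their argument therefore does not apply. Complexity with unbounded Hessian approximations has been studied for scalar trust-region methods by Leconte and Orban [11]. We know of no sharp bound of this kind for a multiobjective quasi-Newton method. This leads to the following question.

*What does BB-DQN guarantee when nothing is assumed about the matrices it generates?*

Our answer rests on two properties of the update. The growth of $\|B_k\|$ must be paid for by a decrease of the objectives, and a direction of small slope must be long, which tightens the next safeguard. We obtain the following results.

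- **Global convergence.** Without (1) or Lipschitz gradients, $\liminf_k\|d_{SD}(x_k)\|=0$. This is part of Theorem 4.4, which also contains [13, Theorem 4.3]. For real-analytic objectives, (1) can be deleted from [13, Theorem 4.3] with no loss in the conclusion, provided $c_2\le2$ or the step sizes are bounded (Corollary 4.7). For general objectives with Lipschitz gradients it cannot (Theorem 5.2).

- **Sharp complexity.** The method finds a point with $\|d_{SD}(x_k)\|<\varepsilon$ in $O(\varepsilon^{-p})$ iterations (Theorem 4.5), where
$$
p=\begin{cases}2(1+c_2),&0<c_2\le1,\\[2pt] \dfrac{6(1+c_2)}{2+c_2},&c_2\ge1.\end{cases} \tag{2}
$$
The bound is attained for every choice of parameters (Theorem 5.3). In particular, $p<6$ always, and $p=24/5$ for $c_2=3$.

- **Linear convergence without convexity.** Under a second-order condition on the critical cone, (1) becomes a conclusion and the iterates converge $R$-linearly. The exponent of the condition number in the rate drops from four to three (Theorem 4.9).

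Section 2 collects definitions and auxiliary results, and Section 3 recalls the descent directions. Section 4 states the method and proves the convergence theorems. Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex in $\mathbb R^m$, and $e_j$ for the coordinate vectors. Inequalities between vectors are componentwise. The norm is Euclidean, and $\|x\|_B^2=x^\top Bx$. For $\lambda\in\Delta_m$ put $f_\lambda=\sum_i\lambda_if_i$. The letter $C$ denotes positive constants that may change from line to line.

**Definition 2.1** ([9]). A point $\bar x$ is *weakly Pareto optimal* if no $x$ satisfies $f(x)<f(\bar x)$. It is *locally Pareto optimal* if no $x$ near $\bar x$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. It is *Pareto critical* if $\nabla f_\lambda(\bar x)=0$ for some $\lambda\in\Delta_m$.

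Weakly Pareto optimal points are Pareto critical, and the converse holds for convex $f$ [8, Theorem 3.1].

**Definition 2.2.** The map $f$ has *exponent* $\theta\in[\frac12,1)$ at $\bar x$ if there are $\nu>0$ and an open neighborhood $W$ of $\bar x$ such that
$$
\|\nabla f_\lambda(x)\|\ge\nu\Big(\min_{i\in[m]}\big(f_i(x)-f_i(\bar x)\big)\Big)^\theta
$$
for all $\lambda\in\Delta_m$ and all $x\in W$ with $f(x)>f(\bar x)$.

Inequalities of this type with $\theta=\frac12$ are used in [21, 23].

**Definition 2.3.** Let $f$ be $C^2$ near a Pareto critical point $\bar x$. The *second-order condition* holds at $\bar x$ with constants $U,V>0$ if $\|\nabla^2f_i(\bar x)\|<V$ for all $i$, and
$$
v^\top\nabla^2f_\lambda(\bar x)v>U\|v\|^2
$$
whenever $\lambda\in\Delta_m$, $\nabla f_\lambda(\bar x)=0$, $v\neq0$, and $\nabla f_i(\bar x)^\top v\le0$ for all $i$.

For example, $f_{1,2}(u,z)=\pm u-u^2+u^4+z^2$ satisfies this condition at the origin, although every weighted Hessian is indefinite there.

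The next lemma is a vector form of Łojasiewicz's gradient inequality. We claim no novelty for it, and we use it only in Corollary 4.7. Its proof relies on definable choice and the monotonicity theorem for globally subanalytic sets [7]. It also uses Puiseux's theorem with parameters [18], [22, Section 1.8], in the following form. If $x(\eta,t)$ is a bounded globally subanalytic map on a rectangle $J_0\times(0,t_0)$, then for some nonempty open interval $J\subset J_0$ and integer $N\ge2$, the map $(\eta,\tau)\mapsto x(\eta,\tau^N)$, $\tau>0$, extends analytically across $J\times\{0\}$.

**Lemma 2.4.** *If $f$ is real-analytic near $\bar x$, then it has some exponent $\theta\in[\frac12,1)$ at $\bar x$.*

*Proof.* Assume $\bar x=0$ and $f(0)=0$, and put $r=\min_if_i$. We may assume that $r$ takes positive values in every neighborhood of $0$. For small $\eta>0$ and $0<t<\max_{\|x\|\le\eta}r(x)$, let
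$$
\psi(\eta,t)=\min\{\|\nabla f_\lambda(x)\|:\ \|x\|\le\eta,\ r(x)=t,\ \lambda\in\Delta_m\}.
$$
Choose a globally subanalytic minimizer $(x(\eta,t),\lambda(\eta,t))$. The limit $x(\eta,0)=\lim_{t\downarrow0}x(\eta,t)$ exists. Each function $\eta\mapsto f_i(x(\eta,0))$ is nonnegative and tends to $0$ with $\eta$. Hence, on some interval $(0,\eta_0)$, each of them either vanishes identically or has a positive derivative.

Take $J\subset(\eta_0/2,\eta_0)$ and $N$ from Puiseux's theorem. The functions $F_i(\eta,\tau)=f_i(x(\eta,\tau^N))\ge\tau^N$ factor as $\tau^{q_i}u_i(\eta,\tau)$, with integers $q_i\ge0$ and analytic $u_i$ such that $u_i(\cdot,0)\not\equiv0$. Fix $\eta\in J$ at which all $u_i(\eta,0)$ are nonzero, hence positive. Let $S=\{i:q_i\ge1\}$. For small $\tau>0$,
$$
|\partial_\eta F_i|\le CF_i,\quad \tau\partial_\tau F_i\ge\tfrac12F_i\quad(i\in S),\qquad
\partial_\eta F_i\ge C^{-1},\quad|\partial_\tau F_i|\le C\quad(i\notin S).
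$$

Evaluate $\lambda$ and $\psi$ at $(\eta,\tau^N)$, and put $P=\sum_{i\in S}\lambda_iF_i$ and $Q=\sum_{i\notin S}\lambda_i$. By the chain rule, $|\sum_i\lambda_i\partial_\eta F_i|$ and $|\sum_i\lambda_i\partial_\tau F_i|$ are at most $C\psi$. Therefore
$$
Q\le C(\psi+P),\qquad P\le C\tau(\psi+Q).
$$
For small $\tau$ this gives $Q\le C\psi$ and $P\le C\tau\psi$. Thus $1\le Q+\tau^{-N}P\le C\tau^{1-N}\psi$. So $\psi(\eta,t)\ge C^{-1}t^{1-1/N}$ for small $t$, and $\theta=1-1/N$ works. ∎

The examples in Section 5 use the following form of Whitney's extension theorem.

**Lemma 2.5.** *Let $E\subset\mathbb R^n$ be bounded. Suppose that $\phi:E\to\mathbb R$ and $v:E\to\mathbb R^n$ satisfy $|\phi|\le M$, $\|v\|\le M$ and, for all $x,x'\in E$,*
$$
\|v(x')-v(x)\|\le M\|x'-x\|,\qquad |\phi(x')-\phi(x)-v(x)^\top(x'-x)|\le M\|x'-x\|^2. \tag{3}
$$
*Then there is a coercive $C^1$ function $\Phi$ on $\mathbb R^n$ with $\Phi=\phi$ and $\nabla\Phi=v$ on $E$. Moreover, $\nabla\Phi$ is $M'$-Lipschitz, $\Phi\ge-M'$, and $\|\nabla\Phi\|\le M'$ on $\{\Phi\le M\}$, where $M'$ depends only on $M$ and $n$.*

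*Proof.* The data extend by continuity to the closure of $E$. By [20, Chapter VI, Theorem 4], they have a $C^1$ extension $\Phi_0$ for which $|\Phi_0|$, $\|\nabla\Phi_0\|$ and the Lipschitz constant of $\nabla\Phi_0$ are at most $C_nM$. Choose $R\ge\sup_{x\in E}\|x\|$ and set $\Phi=\Phi_0+\max\{\|x\|-R,0\}^2$. The added term has a $2$-Lipschitz gradient. On $\{\Phi\le M\}$ it is at most $(1+C_n)M$, which also bounds its gradient there. ∎

## 3. Descent Methods for Multiobjective Optimization Problems

Let $\mathcal D(x,d)=\max_i\nabla f_i(x)^\top d$. The steepest descent direction $d_{SD}(x)$ minimizes $\mathcal D(x,d)+\frac12\|d\|^2$. By duality [9],
$$
\chi(x):=\|d_{SD}(x)\|=\min_{\lambda\in\Delta_m}\|\nabla f_\lambda(x)\|.
$$
Thus $x$ is Pareto critical if and only if $\chi(x)=0$, and
$$
|\chi(x)-\chi(x')|\le\max_i\|\nabla f_i(x)-\nabla f_i(x')\|. \tag{4}
$$

For $B\succ0$, the direction of Ansary and Panda [1] minimizes $\mathcal D(x,d)+\frac12\|d\|_B^2$. It is given by
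$$
d=-B^{-1}g,\qquad g=\nabla f_\lambda(x),\qquad\lambda\in\arg\min_{\lambda'\in\Delta_m}\|\nabla f_{\lambda'}(x)\|_{B^{-1}}^2. \tag{5}
$$

**Proposition 3.1.** *Let $aI_n\preceq B\preceq bI_n$ with $a>0$, and let $d\ne0$ be given by (5). Then $\mathcal D(x,d)=g^\top d=-\|d\|_B^2$ and $\chi(x)\le\|g\|\le b\|d\|$. The slope $\gamma=-\mathcal D(x,d)/\|d\|$ satisfies*
$$
\gamma\ge a\|d\|,\qquad\gamma\|d\|\ge\frac{\|g\|^2}{b},\qquad\gamma^2\ge\frac ab\|g\|^2. \tag{6}
$$

*Proof.* Optimality of $\lambda$ gives $\nabla f_i(x)^\top d\le g^\top d$ for all $i$. The $\lambda$-average of the left sides equals the right side, so $\mathcal D(x,d)=g^\top d$. Hence $\gamma\|d\|=\|d\|_B^2=\|g\|_{B^{-1}}^2$, which gives the first two inequalities in (6). The third is their product. The bounds on $\|g\|$ follow from $g=\nabla f_\lambda(x)=-Bd$. ∎

## 4. BB-DQN without Bounded Hessian Approximations

We first restate the method of [13].

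> **Algorithm 1 (BB-DQN).** Choose $c_0\in(0,1]$, $c_1,c_2,\mu>0$, $0<\sigma_1<\sigma_2<1$, $x_0\in\mathbb R^n$ and $B_0=\operatorname{Diag}(\alpha^0)\succ0$. For $k=0,1,\dots$:
>
> 1. Compute $\lambda^k,g_k,d_k$ from (5) with $x=x_k$ and $B=B_k$. Stop if $d_k=0$.
> 2. Set $\omega_k=\min\{c_0,c_1\|d_k\|^{c_2}\}$.
> 3. Choose any $t_k>0$ such that $x_{k+1}=x_k+t_kd_k$ satisfies
> $$f_i(x_{k+1})\le f_i(x_k)+\sigma_1t_k\mathcal D(x_k,d_k)\quad(i\in[m]),\qquad \mathcal D(x_{k+1},d_k)\ge\sigma_2\mathcal D(x_k,d_k). \tag{7}$$
> 4. Set $s_k=t_kd_k$ and $y_k=\nabla f_{\lambda^k}(x_{k+1})-g_k$.
> 5. Let $\mathcal I_k=\big[\frac{s_k^\top y_k}{\|s_k\|^2},\frac{\|y_k\|^2}{s_k^\top y_k}\big]\cap[\omega_k,\omega_k^{-1}]$ if $s_k^\top y_k>0$ and this set is nonempty. Otherwise let $\mathcal I_k=[\omega_k,\omega_k^{-1}]$.
> 6. Set $B_{k+1}=\operatorname{Diag}(\alpha^{k+1})$, where $\alpha_j^{k+1}$ is the projection onto $\mathcal I_k$ of
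> $$\tilde\alpha_j^k=\frac{s_{k,j}y_{k,j}+\mu\alpha_j^k}{s_{k,j}^2+\mu}.$$

**Remark 1.** We index each matrix by the iteration that uses it. In [13] the first direction may be computed from a separate matrix, in which case our analysis starts at the second iterate. The test $\|d_k\|<\varepsilon$ of [13] only truncates a run. If Step 1 stops, then $x_k$ is Pareto critical, so all asymptotic statements below concern infinite runs.

**Assumption 1.** The level set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz on $\mathcal L$.

Under Assumption 1, step sizes satisfying (7) exist [14, Proposition 3.2]. The iterates stay in the compact set $\mathcal L$, and every component of $f(x_k)$ decreases strictly. We write $f^*=\lim_kf(x_k)$ and
$$
G=\max_{i}\max_{\mathcal L}\|\nabla f_i\|,\qquad R_0=\min_i\big(f_i(x_0)-\min_{\mathcal L}f_i\big).
$$
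We also use
$$
a_k=\min_j\alpha_j^k,\qquad b_k=\max_j\alpha_j^k,\qquad\delta_k=-g_k^\top s_k,\qquad\gamma_k=\delta_k/\|s_k\|.
$$
Then (6) holds for $a_k,b_k,g_k,d_k,\gamma_k$. By Step 6 and the second inequality in (6),
$$
\omega_k\le a_{k+1}\le b_{k+1}\le\omega_k^{-1},\qquad t_k\le\frac{b_k\delta_k}{\|g_k\|^2}. \tag{8}
$$

The first proposition is the standard Zoutendijk argument; compare [14] and [15, Lemma 4.8].

**Proposition 4.1.** *Under Assumption 1, $\sum_k\delta_k\le R_0/\sigma_1$ and $\gamma_k\to0$. If Assumption 2 also holds, then*
$$
\delta_k\ge\frac{1-\sigma_2}{L}\gamma_k^2,\qquad\sum_k\gamma_k^2\le\Gamma:=\frac{LR_0}{\sigma_1(1-\sigma_2)}. \tag{9}
$$

*Proof.* By (7), step $k$ decreases every objective by at least $\sigma_1\delta_k$, which bounds $\sum_k\delta_k$. The second condition in (7) gives
$$
(1-\sigma_2)\gamma_k\le\max_i\|\nabla f_i(x_{k+1})-\nabla f_i(x_k)\|. \tag{10}
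$$
If $\gamma_k$ stayed away from zero along a subsequence, then $\|s_k\|=\delta_k/\gamma_k\to0$ along it. This contradicts (10), since the gradients are uniformly continuous on $\mathcal L$. Under Assumption 2, the right side of (10) is at most $L\delta_k/\gamma_k$, and (9) follows. ∎

The next two propositions take the place of hypothesis (1). The first bounds the largest entry without using the upper safeguard $\omega_k^{-1}$.

**Proposition 4.2.** *Under Assumption 1, for each $k$, either $B_{k+1}=(\min\mathcal I_k)I_n$ or*
$$
b_{k+1}\le\max\Big\{b_k,\frac{2G}{\sqrt\mu}\Big\}+\frac{3G}{\mu}\frac{\delta_k}{\|g_k\|}. \tag{11}
$$
*If Assumption 2 also holds, then with $\bar b=\max\{b_0,1,L,2G/\sqrt\mu\}$,*
$$
b_k\le\bar b+\frac{3G}{\mu}\sum_{l<k}\frac{\delta_l}{\|g_l\|}\qquad\text{for all }k. \tag{12}
$$

*Proof.* If $\max_j\tilde\alpha_j^k\le\min\mathcal I_k$, the first alternative holds. Otherwise $b_{k+1}\le\max_j\tilde\alpha_j^k$. Since $\|y_k\|\le2G$,
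$$
\tilde\alpha_j^k\le\alpha_j^k+\frac{2G|s_{k,j}|}{s_{k,j}^2+\mu}.
$$
If $\alpha_j^k<b_k/2$, the right side is at most $b_k/2+G/\sqrt\mu\le\max\{b_k,2G/\sqrt\mu\}$. If $\alpha_j^k\ge b_k/2$, then (8) gives
$$
\frac{b_k}{2}s_{k,j}^2\le\|s_k\|_{B_k}^2=t_k\delta_k\le\frac{b_k\delta_k^2}{\|g_k\|^2}.
$$
Thus $|s_{k,j}|\le\sqrt2\,\delta_k/\|g_k\|$, and (11) follows. Under Assumption 2 we have $\min\mathcal I_k\le\max\{1,L\}$, so induction gives (12). ∎

**Proposition 4.3.** *If $\|g_k\|^2/b_k\ge\tau$ and $\|g_{k+1}\|^2/b_{k+1}\ge\tau$ for some $\tau>0$, then*
$$
\max\{\gamma_k^2,\gamma_{k+1}^2\}\ge\min\Big\{c_0\tau,\ \big(c_1\tau^{1+c_2}\big)^{2/(2+c_2)}\Big\}.
$$

*Proof.* Let $\eta=\max\{\gamma_k,\gamma_{k+1}\}$. By (6), $\|d_k\|\ge\tau/\eta$. By (6) and (8),
$$
\eta^2\ge\gamma_{k+1}^2\ge\tau\omega_k\ge\tau\min\{c_0,c_1(\tau/\eta)^{c_2}\}.
$$
Solving for $\eta$ in each case proves the claim. ∎

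We can now prove global convergence.

**Theorem 4.4.** *Suppose that Assumption 1 holds, and let $\{x_k\}$ be generated by Algorithm 1.*

*(i) We have $\liminf_k\|g_k\|=0$. In particular, some accumulation point is Pareto critical, and all accumulation points have the same objective vector as that point.*

*(ii) The limit of any convergent subsequence along which $b_k/a_k$ is bounded is Pareto critical.*

*(iii) Suppose that every Pareto critical point in $\mathcal L$ is weakly Pareto optimal, as holds for convex $f$. Then every accumulation point is weakly Pareto optimal.*

*Proof.* (i) Suppose not. Since every $g_k$ is nonzero, there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Whenever $B_k$ is a multiple of $I_n$, we have $\gamma_k=\|g_k\|\ge\varepsilon$. Since $\gamma_k\to0$, this happens only finitely often, so (11) holds for all large $k$. As $\sum_k\delta_k<\infty$, we get $b:=\sup_kb_k<\infty$. Proposition 4.3 with $\tau=\varepsilon^2/b$ now contradicts $\gamma_k\to0$. The remaining claims follow from $\chi(x_k)\le\|g_k\|$, (4), compactness and $f(x_k)\to f^*$.

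(ii) By (6), $\chi(x_k)^2\le(b_k/a_k)\gamma_k^2\to0$ along the subsequence.

(iii) This follows from (i), because weak Pareto optimality of $x$ depends only on $f(x)$. ∎

Part (ii) contains [13, Theorem 4.3]. The next theorem makes part (i) quantitative, and it applies to finite runs as well.

**Theorem 4.5.** *Suppose that Assumptions 1 and 2 hold, and let $p$ be given by (2). There is a constant $C$, depending only on $L,G,R_0,a_0,b_0$ and $c_0,c_1,c_2,\mu,\sigma_1,\sigma_2$, such that the following hold for every $\varepsilon\in(0,1]$.*

*(i) Some $k\le C\varepsilon^{-p}$ satisfies $\chi(x_k)\le\|g_k\|<\varepsilon$.*

*(ii) Some $k\le C\varepsilon^{-2-2c_2}$ satisfies $\|d_k\|<\varepsilon$. For every $k$ with $\|d_k\|<\varepsilon$, we have $\min_{l\le k}\|g_l\|\le C\sqrt\varepsilon$.*

*Proof.* (i) Suppose that $\|g_k\|\ge\varepsilon$ for $0\le k<N$, where $N\ge2$. We show that $N\le C\varepsilon^{-p}$.

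Let $c_2\ge1$. By (12) and Proposition 4.1, $b_k\le C/\varepsilon$ for $k<N$. Proposition 4.3 with $\tau=\varepsilon^3/C$ gives $\gamma_k^2+\gamma_{k+1}^2\ge\varepsilon^p/C$ for $k\le N-2$, because $p\ge3$. Summing and using (9), we obtain $N-1\le2C\Gamma\varepsilon^{-p}$.

Let $c_2<1$. Put $\omega_{-1}=\min\{c_0,a_0,1/b_0\}$ and $c=\min\{c_0,c_1\}$. For $k<N$, (6) and (8) give
$$
\gamma_k\ge\omega_{k-1}\|d_k\|,\qquad\gamma_k\ge\omega_{k-1}\varepsilon^2/\|d_k\|.
$$
Their geometric mean with weights $(1-c_2)/2$ and $(1+c_2)/2$ is
$$
\gamma_k\ge\varepsilon^{1+c_2}\omega_{k-1}\|d_k\|^{-c_2}.
$$
Let $k\le N-2$. If $\omega_k<c_0$, this reads $\gamma_k\ge c_1\varepsilon^{1+c_2}\omega_{k-1}/\omega_k$. If $\omega_k=c_0$, then $\gamma_{k+1}\ge c_0\varepsilon$ by (6) and (8), while $\omega_{k-1}/\omega_k\le1$. In both cases,
$$
\gamma_k^2+\gamma_{k+1}^2\ge c^2\varepsilon^p\Big(\frac{\omega_{k-1}}{\omega_k}\Big)^2\ge c^2\varepsilon^p\Big(1+2\ln\frac{\omega_{k-1}}{\omega_k}\Big).
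$$
The logarithms telescope, as in the potential argument of Byrd and Nocedal [3]. Since $\omega_{N-2}\le1$, we get $2\Gamma\ge c^2\varepsilon^p(N-1+2\ln\omega_{-1})$, as required.

(ii) If $\|d_k\|\ge\varepsilon$ for $k<N$, then $\gamma_k\ge\varepsilon\min\{c_0,c_1\varepsilon^{c_2}\}$ for $1\le k<N$. So (9) gives $N\le C\varepsilon^{-2-2c_2}$.

Now let $\|d_k\|<\varepsilon$, and put $\xi=\min_{l\le k}\|g_l\|\le G$. If $\xi>0$, then (12) gives $\xi\le b_k\|d_k\|\le(\bar b+C/\xi)\varepsilon$. Hence $\xi^2\le(\bar bG+C)\varepsilon$. ∎

We next recover the full conclusion of [13, Theorem 4.3] without (1). Put $r_k=\min_i(f_i(x_k)-f_i^*)$. Then
$$
r_k>0,\qquad r_k\to0,\qquad r_k-r_{k+1}\ge\sigma_1\delta_k. \tag{13}
$$

**Theorem 4.6.** *Suppose that Assumptions 1 and 2 hold, and that $f$ has exponent $\theta\in[\frac12,1)$ at every Pareto critical accumulation point of $\{x_k\}$. Then $\sup_kb_k<\infty$. If, in addition,*
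$$
\theta<\frac12+\frac1{c_2}\qquad\text{or}\qquad\sup_kt_k<\infty,
$$
*then $\chi(x_k)\to0$, and every accumulation point is Pareto critical.*

*Proof.* We first claim that there is $\nu>0$ such that
$$
\|g_k\|\ge\nu r_k^\theta\qquad\text{for all }k. \tag{14}
$$
Otherwise $\|g_k\|/r_k^\theta\to0$ along a subsequence on which $x_k$ converges to some $\bar x$. Then $\bar x$ is Pareto critical and $f(x_k)>f(\bar x)=f^*$, contradicting Definition 2.2.

By (13) and (14),
$$
\sum_k\frac{\delta_k}{\|g_k\|}\le\frac1{\sigma_1\nu}\sum_k\frac{r_k-r_{k+1}}{r_k^\theta}\le\frac1{\sigma_1\nu}\int_0^{r_0}r^{-\theta}\,dr<\infty.
$$
Hence $b:=\sup_kb_k<\infty$ by (12). From (8), (13) and (14) we also obtain
$$
t_k\le Cr_k^{1-2\theta}. \tag{15}
$$

Suppose that $\chi(x_k)\ge\varepsilon>0$ for infinitely many $k$, and let $k\to\infty$ through these indices. Since $\|d_k\|\ge\varepsilon/b$, the numbers $a_{k+1}\ge\omega_k$ stay away from zero. Thus $\chi(x_{k+1})\le C\gamma_{k+1}\to0$ by (6). By (4), $\|s_k\|\ge\varepsilon/(2L)$ eventually, and so $\gamma_k=\delta_k/\|s_k\|\le Cr_k$. Now (6) and (8) give
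$$
\omega_{k-1}\le a_k\le b\gamma_k^2/\varepsilon^2\le Cr_{k-1}^2.
$$
Eventually this is less than $c_0$, so $\|d_{k-1}\|\le Cr_{k-1}^{2/c_2}$. Using (4) again,
$$
\varepsilon\le\chi(x_{k-1})+L\|s_{k-1}\|\le C(1+t_{k-1})\,r_{k-1}^{2/c_2}.
$$
The right side tends to zero if the step sizes are bounded. By (15), it also does so if $1-2\theta+2/c_2>0$. Either way we have a contradiction. ∎

**Corollary 4.7.** *Suppose that Assumption 1 holds and $f$ is real-analytic near $\mathcal L$. If $c_2\le2$ or $\sup_kt_k<\infty$, then every accumulation point of $\{x_k\}$ is Pareto critical.*

*Proof.* Assumption 2 holds because $\mathcal L$ is compact. The Pareto critical accumulation points form a compact set on which $f=f^*$. Cover it by finitely many of the neighborhoods provided by Lemma 2.4. The largest of their exponents, $\theta<1$, is valid at every point of the set. If $c_2\le2$, then $\theta<\frac12+\frac1{c_2}$. Theorem 4.6 therefore applies in both cases. ∎

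We turn to the rate of convergence. The next lemma shows that, near a point satisfying the second-order condition, the method observes only positive curvature, even if the weighted Hessian is indefinite.

**Lemma 4.8.** *Let the second-order condition hold at $\bar x$ with constants $U,V$. There is $\varrho>0$ such that the gradients are $V$-Lipschitz on the ball $W=\{x:\|x-\bar x\|<\varrho\}$ and the following holds. Let $x,x+s\in W$ with $f(x+s)\le f(x)$. Let $\lambda\in\Delta_m$ be such that $g=\nabla f_\lambda(x)$ satisfies $\|g\|\le\varrho$. Then*
$$
s^\top(\nabla f_\lambda(x+s)-g)\ge U\|s\|^2, \tag{16}
$$
$$
f_\lambda(x+s)-f_\lambda(x)\ge g^\top s+\frac U2\|s\|^2\ge-\frac{\|g\|^2}{2U}. \tag{17}
$$

*Proof.* The Lipschitz bound holds for small $\varrho$ by continuity of the Hessians. By Taylor's formula, it remains to show that $s^\top\nabla^2f_\lambda(\xi)s\ge U\|s\|^2$ for all $\xi\in W$.

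Suppose this fails along a sequence $\varrho\downarrow0$. Pass to limits $\lambda\to\bar\lambda$ and $s/\|s\|\to v$. Then $\nabla f_{\bar\lambda}(\bar x)=0$ and $v^\top\nabla^2f_{\bar\lambda}(\bar x)v\le U$. The mean value theorem and $f(x+s)\le f(x)$ give $\nabla f_i(\bar x)^\top v\le0$ for all $i$. This contradicts Definition 2.3. ∎

**Theorem 4.9.** *Suppose that Assumption 1 holds, that $f$ is $C^2$ near $\mathcal L$, and that the second-order condition holds at every Pareto critical accumulation point of $\{x_k\}$. Then (1) holds for some $a,b>0$, and $\{x_k\}$ converges to a locally Pareto optimal point $x^*$. If $U,V$ are constants of the second-order condition at $x^*$, then*
$$
\|x_k-x^*\|^2\le Cq^k,\qquad q=1-2\sigma_1(1-\sigma_2)\Big(\frac UV\Big)^3\in(0,1).
$$

*Proof.* Assumption 2 holds by compactness. Let $\bar x$ be a Pareto critical accumulation point. Apply (17) with $s=\bar x-x$ and with $\lambda$ attaining $\chi(x)$. Since $\chi(x)\to0$ as $x\to\bar x$, this shows that $f$ has exponent $\frac12$ at $\bar x$. By Theorem 4.6 and (15), the sequences $b_k$ and $t_k$ are bounded, and every accumulation point is Pareto critical.

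Suppose that $a_{k+1}\to0$ along a subsequence, on which we may assume $x_k\to\bar x$. By (8), $\omega_k\to0$ along it. Hence $d_k\to0$, $g_k\to0$ and $s_k\to0$. With the constants $U,V$ at $\bar x$, Lemma 4.8 eventually gives
$$
U\le\frac{s_k^\top y_k}{\|s_k\|^2}\le\frac{\|y_k\|^2}{s_k^\top y_k}\le\frac{V^2}{U}. \tag{18}
$$
As $\omega_k\to0$, Step 5 then yields $\mathcal I_k\subset[U,V^2/U]$. So $a_{k+1}\ge U$, a contradiction. This proves (1).

By (1), (6) and (14), $\gamma_k^2\ge r_k/C$. By (9) and (13), $r_k$ therefore decreases geometrically. Moreover,
$$
\|s_k\|=\delta_k/\gamma_k\le C\sqrt{r_k}, \tag{19}
$$
so $\{x_k\}$ converges to a Pareto critical point $x^*$. Taking $x=x^*$ and $g=0$ in (17) shows that no other point near $x^*$ satisfies $f\le f(x^*)$.

Now let $U,V$ be the constants at $x^*$. By (1), (6) and $\gamma_k\to0$, we have $d_k\to0$ and $g_k\to0$. For all large $k$, therefore, (18) holds and $U\le a_k\le b_k\le V^2/U$. In particular $U\le V$. For such $k$, (17) gives $\|g_k\|^2\ge2Ur_k$, and (10) gives $\delta_k\ge(1-\sigma_2)\gamma_k^2/V$. Hence
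$$
r_k-r_{k+1}\ge\frac{\sigma_1(1-\sigma_2)}{V}\cdot\frac{U^2}{V^2}\cdot2Ur_k=(1-q)r_k.
$$
Summing (19) over the tail of the sequence completes the proof. ∎

**Remark 2.** Strongly convex $C^2$ objectives satisfy the hypotheses of Theorem 4.9. If $UI_n\preceq\nabla^2f_i\preceq VI_n$, the proof of [13, Theorem 4.4], with $a=U$, $b=V^2/U$ and $L=V$ from [13, Remark 4], gives the factor $1-\frac14\sigma_1(1-\sigma_2)(U/V)^4$. The factor $q$ is smaller, and its constant $U$ measures curvature only on the critical cone at $x^*$.

## 5. Worst-Case Examples

Fix arbitrary admissible parameters $c_0,c_1,c_2,\mu,\sigma_1,\sigma_2$, and let $m=2$ and $B_0=I_n$. As in Cartis et al. [4], we prescribe a run first and obtain the objectives by interpolation. The cycle in the first example is in the spirit of Dai's counterexample for BFGS [5]; see also [6].

We prescribe points $x_k$, vectors $g_k\neq0$ and $h_k$, step sizes $t_k$ and values $F_k$, linked by
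$$
d_k=-B_k^{-1}g_k,\qquad s_k=x_{k+1}-x_k=t_kd_k,\qquad F_{k+1}=F_k-\delta_k,\qquad\delta_k=-g_k^\top s_k.
$$
The matrix $B_{k+1}$ is defined by Step 6 with $y_k=h_{k+1}-g_k$ and $\mathcal I_k=[\omega_k,\omega_k^{-1}]$, where $\omega_k$ is given by Step 2. We say that $f$ *interpolates* these data if $f_1(x_k)=f_2(x_k)=F_k$ and
$$
(\nabla f_1(x_k),\nabla f_2(x_k))=\begin{cases}(g_k,h_k),&k\text{ even},\\(h_k,g_k),&k\text{ odd}.\end{cases}
$$

**Lemma 5.1.** *Suppose that $f$ interpolates the data and that, at every step,*
$$
\text{(E1)}\ \ h_k^\top d_k<g_k^\top d_k,\qquad\text{(E2)}\ \ s_k^\top y_k\le0,\qquad\text{(E3)}\ \ g_{k+1}^\top d_k\ge\sigma_2g_k^\top d_k.
$$
*Then the data form a run of Algorithm 1 on $f$.*

*Proof.* By (E1), the convex function $\tau\mapsto\|g_k+\tau(h_k-g_k)\|_{B_k^{-1}}^2$ has a positive derivative at $0$. So $\lambda^k$ is unique and selects the objective with gradient $g_k$. That objective has gradient $h_{k+1}$ at $x_{k+1}$, so Step 4 produces the prescribed $y_k$. Condition (E2) gives the prescribed $\mathcal I_k$. Finally, (7) follows from $F_{k+1}=F_k-\delta_k$ and (E3). ∎

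The first example shows that the lower limit in Theorem 4.4 cannot be replaced by a limit, even under Assumption 2.

**Theorem 5.2.** *There are a map $f:\mathbb R^4\to\mathbb R^2$ satisfying Assumptions 1 and 2 and a run of Algorithm 1 with an accumulation point that is not Pareto critical.*

*Proof.* Let $(v_0,v_1,v_2,v_3)=(e_1,e_2,-e_1,-e_2)$ and $H=\mu+1$. For $j\ge1$, put $\zeta_j=4^{-j}$ and choose $\rho_j\in(0,\zeta_j]$ with $c_1\rho_j^{c_2}\le\zeta_j^2$. Start at $x_0=(0,0,\frac13,1)^\top$. For $k=4(j-1)+l$ with $0\le l\le3$, set $g_k=-B_ks_k/t_k$, where:

| $l$ | $s_k$ | $t_k$ | $h_k$ |
|---|---|---|---|
| $0$ | $v_0-2^{-j}e_4$ | $1/\rho_j$ | $-H(v_3+v_0)$ |
| $1,2$ | $v_l$ | $1/\rho_j$ | $-H(v_{l-1}+v_l)$ |
| $3$ | $v_3-\zeta_je_3$ | $\zeta_j\alpha_3^k$ | $-H(v_2+v_3)+e_3$ |

*The matrices.* We show by induction that $\alpha_1^k,\alpha_2^k,\alpha_4^k\le1\le\alpha_3^k$, and that $\alpha_i^{k+1}=\omega_k$ for the index $i$ with $v_l=\pm e_i$.

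If $l\le2$, the induction hypothesis gives $\|g_k\|\le2\zeta_j$ and $\delta_k\le2\zeta_j$. If $l=3$, the second entry was set to $\min\{c_0,c_1\rho_j^{c_2}\}\le\zeta_j^2$ at $l=1$ and was unchanged at $l=2$. Hence $\|g_k-e_3\|\le\zeta_j$, and again $\delta_k\le2\zeta_j$.

In all cases $\delta_k\le\frac12$, so $s_{k,i}y_{k,i}\le-H+\delta_k\le-\mu$. Thus $\tilde\alpha_i^k\le0$ and $\alpha_i^{k+1}=\omega_k$. The only other entries that change before projection are
$$
\tilde\alpha_3^k=\frac{\zeta_j+\mu\alpha_3^k}{\zeta_j^2+\mu}\ge1\quad(l=3),\qquad\tilde\alpha_4^k=\alpha_4^k\,\frac{\rho_j\zeta_j+\mu}{\zeta_j+\mu}\le1\quad(l=0).
$$
Since $1\in\mathcal I_k$, the projection preserves the claimed bounds.

*Conditions (E1)–(E3).* We have $h_k^\top s_k\le-H$, $h_{k+1}^\top s_k=-H$ and $g_k^\top s_k\ge-\frac12$. These give (E1) and (E2). Consecutive steps have disjoint supports, so $g_{k+1}^\top d_k=0$, which gives (E3).

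*Interpolation.* Put $F_k=\sum_{k'\ge k}\delta_{k'}=O(\zeta_j)$. With $(P_0,P_1,P_2,P_3)=(0,e_1,e_1+e_2,e_2)$, the iterates are
$$
x_k=P_l+\tfrac43\zeta_je_3+w_ke_4,
$$
where $w_k=2^{1-j}$ for $l=0$ and $w_k=2^{-j}$ otherwise. All data are bounded, and iterates with different $l$ are at distance at least $1$. So (3) holds for such pairs.

Two iterates with the same $l$ and with $j<j'$ are at distance at least $2^{-j-1}$, and their indices have the same parity. For either objective, their values and gradients differ by $O(4^{-j})$. Their displacement lies in $\operatorname{span}\{e_3,e_4\}$ and has third component $O(4^{-j})$, while both gradients have fourth component $O(4^{-j})$. The remainder in (3) is therefore $O(4^{-j})$ in either order, so (3) holds for these pairs too.

Lemma 2.5 provides $f_1$ and $f_2$, and Lemma 5.1 shows that the data form a run. The iterates with $l=3$ converge to $e_2$, where the two gradients are $e_3$ and $e_3+H(e_1+e_2)$. Thus $\chi(e_2)=1$. ∎

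The second example attains both iteration bounds of Theorem 4.5. The run first inflates one diagonal entry. It then takes many short steps that almost ignore the corresponding coordinate.

**Theorem 5.3.** *There is a constant $M$, depending only on the parameters, with the following property. For every sufficiently small $\varepsilon>0$, there are a map $f:\mathbb R^3\to\mathbb R^2$ satisfying Assumptions 1 and 2 with $L,G,R_0\le M$ and a run of Algorithm 1 such that*
$$
\chi(x_k)\ge\varepsilon\qquad\text{for all }k\le M^{-1}\varepsilon^{-p}.
$$
*Likewise, for every sufficiently small $\rho>0$, there are such a map and run with $\|d_k\|=\rho$ for all $k\le M^{-1}\rho^{-2-2c_2}$.*

*Proof.* Let $\kappa=\exp(-2/\mu)$ and $H=2\mu+3$. For $\rho\in(0,1)$, define
$$
\omega=c_1\rho^{c_2},\qquad A=\min\Big\{\frac1{4\omega},(\omega\rho^2)^{-1/3}\Big\},\qquad\varepsilon=\rho\sqrt{\sigma_2\kappa A\omega},\qquad N=\lfloor(\omega\rho)^{-2}\rfloor.
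$$
Take $\rho$ so small that $\omega<c_0$, $\kappa A\ge1$ and $A>1+1/\mu$. The definitions give
$$
\varepsilon\le\rho/2,\qquad A\varepsilon\le1.
$$
Also, $\varepsilon$ is a continuous function of $\rho$ of exact order $\rho^{\max\{1,(2+c_2)/3\}}$. Hence every small $\varepsilon$ occurs, and $N$ has exact order $\rho^{-2-2c_2}$, equivalently $\varepsilon^{-p}$. All constants below are independent of $\rho$.

*The data.* Write $\beta_k=\alpha_3^k$, and let $K$ be the first index with $\beta_K\ge A$. Put $\varsigma_k=(-1)^{\min\{k,K\}}$ and $u=e_1+e_2$. Let $i=i(k)$ be $1$ for even $k$ and $2$ for odd $k$. Starting from $x_0=0$ and $F_0=0$, set for $k\le K+N$
$$
d_k=\pi_ke_{i}+\varsigma_k\frac{\varepsilon}{\beta_k}e_3,\qquad\pi_k=\sqrt{\rho^2-\varepsilon^2/\beta_k^2},\qquad g_k=-B_kd_k,
$$
$$
(t_k,h_k)=\begin{cases}(1/\rho,\ -Hu-\varsigma_ke_3),&k\le K,\\(\omega,\ -2\omega\rho u-\varsigma_k\varepsilon e_3),&k>K.\end{cases}
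$$
This is a valid recursion, because $\beta_0,\dots,\beta_k$ determine whether $k<K$, and hence determine $h_{k+1}$. We check next, inductively, that $\beta_k\ge1$. It follows that $\pi_k\in[\rho/2,\rho]$, $\|d_k\|=\rho$ and $\omega_k=\omega$. The step length $\|s_k\|$ is $1$ for $k\le K$ and $\omega\rho$ for $k>K$.

*The third entry.* For $k<K$, put $z_k=\varepsilon/(\rho\beta_k)\le\frac12$. Then $s_{k,3}=\varsigma_kz_k$ and $y_{k,3}=\varsigma_k(1+\varepsilon)$, so
$$
\frac{z_k}{2(1+\mu)}\le\tilde\alpha_3^k-\beta_k=\frac{z_k(1+\varepsilon-\varepsilon/\rho)}{z_k^2+\mu}\le\frac1\mu. \tag{20}
$$
Thus $\tilde\alpha_3^k\in[1,2A]\subset\mathcal I_k$ and $\beta_{k+1}=\tilde\alpha_3^k$. Since $z_k\ge\varepsilon/(\rho A)$, the index $K$ is finite. Moreover, $K\ge2$ and $\beta_K\le2A$.

For $k\ge K$ we have $y_{k,3}=0$, so $\beta_k\exp(-\|s_k\|^2/\mu)\le\tilde\alpha_3^k\le\beta_k$. The squared lengths of these steps sum to at most $2$. Hence the projection is again inactive, and
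$$
1\le\kappa A\le\beta_k\le2A,\qquad\varepsilon^2/\beta_k\le\sigma_2\omega\rho^2\qquad(k\ge K). \tag{21}
$$

*The first two entries and (E2).* We show inductively that these entries lie in $\{1,\omega\}$ and that $\alpha_i^{k+1}=\omega$. The entry of the coordinate that does not move is unchanged.

For $k<K$ we have $s_{k,i}\ge\frac12$ and $y_{k,i}\le1-H$. Hence $s_{k,i}y_{k,i}\le-\mu-1$, while $s_{k,3}y_{k,3}\le1$. This gives (E2) and $\tilde\alpha_i^k<0$. In particular, both entries equal $\omega$ for $2\le k\le K$. For $k\ge K$ we have $y_{k,i}=\omega(\pi_k-2\rho)<0$ and $y_{k,3}=0$. This gives (E2) and $\tilde\alpha_i^k<\omega$.

*Conditions (E1) and (E3).* We have $-g_k^\top d_k=\alpha_i^k\pi_k^2+\varepsilon^2/\beta_k$. The quantity $-h_k^\top d_k$ equals $H\pi_k+\varepsilon/\beta_k$ for $k\le K$ and $2\omega\rho\pi_k+\varepsilon^2/\beta_k$ for $k>K$. In both cases it is strictly larger, which is (E1).

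Next, $g_{k+1}^\top d_k=-\varsigma_k\varsigma_{k+1}\varepsilon^2/\beta_k$. This is positive for $k<K$. For $k\ge K$, (21) shows that it is at least $-\sigma_2\omega\rho^2\ge\sigma_2g_k^\top d_k$. This proves (E3).

*The total decrease.* We have $\delta_0,\delta_1\le2$. For $2\le k<K$, the identity $\omega\rho^2=\varepsilon^2/(\sigma_2\kappa A)$, the bound $\beta_k<A$ and (20) give
$$
\delta_k\le\frac{\omega\rho^2+\varepsilon^2/\beta_k}{\rho}\le C\varepsilon z_k\le C\varepsilon(\beta_{k+1}-\beta_k).
$$
These terms sum to at most $C\varepsilon A\le C$. By (21), $\delta_K\le2$ and $\delta_k\le2(\omega\rho)^2$ for $k>K$. Hence $|F_k|\le C$ throughout.

*Interpolation.* Since $u^\top s_l\ge\|s_l\|/2$ for every $l$,
$$
\|x_{k'}-x_k\|\ge\tfrac13\sum_{k\le l<k'}\|s_l\|\qquad(k<k').
$$
If $k\le K$, this distance is at least $\frac13$. Then (3) holds because the values and gradients are bounded.

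If $K<k<k'$, the distance is at least $(k'-k)\omega\rho/3$. Each gradient $v$ prescribed at these points lies within $3\omega\rho$ of $-\varsigma_K\varepsilon e_3$, which gives the first inequality in (3). For $l>K$, (21) gives $\varepsilon|s_{l,3}|\le(\omega\rho)^2$, so $|v^\top s_l|\le4(\omega\rho)^2$. Consequently,
$$
|F_{k'}-F_k-v^\top(x_{k'}-x_k)|\le6(k'-k)(\omega\rho)^2\le54\|x_{k'}-x_k\|^2.
$$

Lemma 2.5 now provides $f_1,f_2$ with $L,G,R_0$ bounded independently of $\rho$. By Lemma 5.1, the data form the initial part of a run. The third components of $g_k$ and $h_k$ have the same sign and modulus at least $\varepsilon$. Therefore $\chi(x_k)\ge\varepsilon$ and $\|d_k\|=\rho$ for all $k\le K+N$. ∎

## 6. Conclusion and Future Work

BB-DQN approaches Pareto criticality without any assumed bound on its Hessian approximations, and its worst-case complexity exponent is exactly (2). That exponent always exceeds the value $2$ for steepest descent, which quantifies the cost of the vanishing safeguard. Criticality of every accumulation point can fail for Lipschitz gradients, but it holds under the conditions of Theorem 4.6 and Corollary 4.7. Under the second-order condition, the matrices and their inverses are bounded automatically and convergence is $R$-linear.

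Two questions remain open. For analytic objectives, our results do not decide whether all accumulation points are critical when the step sizes are unbounded and $\theta\ge\frac12+\frac1{c_2}$; for $c_2=3$ this means $\theta\ge\frac56$. Also, our lower bounds use the freedom to choose any Wolfe step, so a specific line search procedure might have a better worst case.

## References

[1] M. A. T. Ansary, G. Panda. A modified quasi-Newton method for vector optimization problem. *Optimization* 64 (2015).

[2] J. Barzilai, J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.* 8 (1988).

[3] R. H. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26 (1989).

[4] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20 (2010).

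[5] Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM J. Optim.* 13 (2002).

[6] R. Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686.

[7] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84 (1996).

[8] J. Fliege, L. M. Graña Drummond, B. F. Svaiter. Newton's method for multiobjective optimization. *SIAM J. Optim.* 20 (2009).

[9] J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51 (2000).

[10] J. Fliege, A. I. F. Vaz, L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.* 34 (2019).

[11] G. Leconte, D. Orban. Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization. arXiv:2312.15151.

[12] D.-H. Li, M. Fukushima. On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 11 (2001).

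[13] H. Liu, Z. Fan, L. Tang, X. Yang. Barzilai-Borwein diagonal quasi-Newton method for nonconvex multiobjective optimization problems. arXiv:2512.18348.

[14] L. R. Lucambio Pérez, L. F. Prudente. Nonlinear conjugate gradient methods for vector optimization. *SIAM J. Optim.* 28 (2018).

[15] F. Mannel. A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization. arXiv:2401.03805.

[16] F. Mannel, H. O. Aggrawal. A structured L-BFGS method with diagonal scaling and its application to image registration. arXiv:2405.19834.

[17] Y. Park, S. Dhar, S. Boyd, M. Shah. Variable metric proximal gradient method with diagonal Barzilai-Borwein stepsize. *Proc. IEEE ICASSP* (2020).

[18] W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.* 32 (1984).

[19] L. F. Prudente, D. R. Souza. Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. arXiv:2307.08429.

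[20] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

[21] H. Tanabe, E. H. Fukuda, N. Yamashita. Convergence rates analysis of a multiobjective proximal gradient method. arXiv:2010.08217.

[22] G. Valette. On subanalytic geometry. arXiv:2507.23622.

[23] X. Wang, J. Wang, C. Li. Convergence analysis of inexact descent algorithm for multiobjective optimizations on Riemannian manifolds without curvature constraints. arXiv:2103.11074.
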